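# The Edge of Alignment: A Learning-Rate-Free Sharpness Cap in Sharpness-Aware Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharpness-aware minimization (SAM) is used in federated learning (FL) to reach minima that are flat for the global loss. Since heterogeneous devices perturb the model in unrelated directions, FedVSSAM mixes a server direction, the *anchor*, into every perturbation. However, the anchor is zero at every fixed point. We ask whether it aligns the devices at all once the loss is minimized, and which flatness it then produces. The answer is a phase transition at the sharpness
$$\lambda_c=\frac{\gamma_l\,\sigma}{(1-\gamma_l)\,\rho},$$
where $\sigma$ measures heterogeneity, $\gamma_l$ is the mixing coefficient and $\rho$ is the radius. Below $\lambda_c$, the devices remain unaligned and only the Hessian trace is descended, with weight $1/d$ in dimension $d$. Above $\lambda_c$, the anchor oscillates, aligns the devices, and drives down the leading curvature of the global loss with a weight that does not decay with $d$. Unlike the known edges of stability, $\lambda_c$ involves no learning rate. We prove this for the stochastic algorithm with local steps and device sampling, under isotropic heterogeneity of the order of $\rho$, as the radius and learning rates vanish. No spectral gap is required. For arbitrary device losses, we also prove a corresponding instability criterion for fixed points.

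## 1 Introduction

In FL, devices train on their own data and a parameter server (PS) combines the results. With heterogeneous data, the device gradients disagree even at a minimizer of the global loss.

This disagreement matters for SAM [2], which evaluates each gradient after an uphill step of length $\rho$. Full-batch SAM lowers the largest Hessian eigenvalue because this step aligns with the top eigenvector [10, 11]. In FedSAM [3, 4], each device steps along its own gradient, which need not have any relation to that eigenvector.

Xiao et al. [1] call the resulting mismatch flatness incompatibility and propose FedVSSAM to reduce it. One PS direction $h^t$ enters the perturbations, the local updates and the global update. Their analysis bounds the gradient norm and the distance from $h^t$ to the global gradient. It does not say which minimizer is selected.

This design raises a question. As $h^t$ is also the PS step, it must vanish if training comes to rest, and a zero vector cannot align anything. *Does the anchor have any effect near the minimizers, where flatness is decided?*

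We show that it has one exactly when the minimizer is sharp enough to prevent rest. The anchor averages gradients taken at *perturbed* points. A small anchor biases all perturbations in one direction, the Hessian amplifies that bias, and the PS feeds it back into the anchor. The gain of this loop is $\lambda_1/\lambda_c$, where $\lambda_1$ is the largest eigenvalue of the global Hessian. Our contributions are as follows.

- For arbitrary device losses, FedVSSAM has the same fixed points as FedSAM, but the anchor destabilizes those that are too sharp.
- For isotropic heterogeneity, we locate the transition exactly. The limiting mean cosine between the perturbations of two devices is $\Theta((\lambda_1-\lambda_c)_+)$, with constants independent of the dimension and of the number of sampled devices.
- We derive the motion along a manifold of minimizers on both sides of the transition, including at repeated eigenvalues. With one dominant eigenvalue, it is determined by the unique cycle of a planar oscillator.
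- When the large eigenvalues can be lowered together, the excess sharpness $(\lambda_1-\lambda_c)_+$ obeys a dimension-free bound. In an explicit example, FedVSSAM holds $\lambda_1$ within $O(1/d)$ of $\lambda_c$, while the same method without the anchor drifts to the sharpest minimizer.

### 1.1 Related Work

Global information also enters the perturbations of FedGF, FedLESAM and FedNSAM [5–7], and Sun and Tao [8] compare shared and independent perturbations. These works give convergence guarantees rather than the motion among minimizers. The centralized method VaSSO [9] averages unperturbed gradients, so it lacks the direct feedback studied here.

The closest results on implicit bias are those of Bartlett et al. [10] and Wen et al. [11]. Full-batch SAM descends $\lambda_1$ under an eigengap, whereas single-sample SAM on interpolating problems descends the trace. Luo et al. [12] obtain a top-eigenvalue drift for stochastic SAM when perturbation and eigenvector are assumed to align. Known sharpness thresholds for SAM [13–15] depend on the learning rate, as does the sharpness observed in federated training in [16]. We prove that alignment arises in the presence of noise and persists as all learning rates vanish.

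That oscillations lower sharpness through third derivatives is the idea behind self-stabilization and central flows [17, 18]. A similar transition to a Liénard cycle occurs in the dissipative Curie–Weiss model [19]. Our proofs use occupation measures [20], projection onto the minimizers [21], a logarithmic Lyapunov function as in stochastic persistence [22], and a form of the circle criterion [23].

## 2 System Model and Preliminaries

### 2.1 SAM-based Federated Learning with an Anchor

Let $F:\mathbb R^d\to\mathbb R$ be the mean of the device losses $F_i$. For mixing coefficients $\gamma_l\in(0,1)$ and $\gamma_g\in(0,1]$, put
$$a=\frac{1-\gamma_l}{\gamma_l},\qquad \beta=\gamma_l\gamma_g,\qquad n(z)=\frac{z}{\|z\|},\quad n(0)=0 .$$
In round $t$ of FedVSSAM [1, Algorithm 1], each of $S$ sampled devices starts at $\theta_i^{t,0}=\theta^t$ and takes $K$ steps
$$\tilde\theta_i^{t,k}=\theta_i^{t,k}+\rho\,n(ah^t+g_i^{t,k}),\qquad 
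\theta_i^{t,k+1}=\theta_i^{t,k}-\gamma_l\eta_l\,(ah^t+\tilde g_i^{t,k}). \tag{1}$$
Here $g_i^{t,k}$ and $\tilde g_i^{t,k}$ are the gradients of one batch at $\theta_i^{t,k}$ and $\tilde\theta_i^{t,k}$. With $\bar g^t$ the average of all $\tilde g_i^{t,k}$, the PS update is
$$h^{t+1}=(1-\beta)h^t+\beta\bar g^t,\qquad \theta^{t+1}=\theta^t-\eta_g h^{t+1}. \tag{2}$$
The *unanchored method* is (1)–(2) with $\gamma_l=1$. It is FedSAM with PS momentum.

### 2.2 Perturbation Alignment in FedVSSAM

The measure $\Delta_{\mathrm{FI}}$ of [1] compares the loss increments of the devices. We compare their directions.

**Definition 1 (Alignment).** With $\mathbb E_t$ the expectation given the history before round $t$, let
$$\mathcal A^t=\big\|\mathbb E_t\,n(ah^t+g_i^{t,0})\big\|^2 .$$
This is the expected cosine between the first perturbations of two independently sampled devices.

The next two lemmas concern $N$ devices with arbitrary $C^2$ losses, exact gradients and full participation.

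**Lemma 1.** *A pair $(\theta,h)$ is a fixed point of FedVSSAM if and only if $h=0$ and $\theta$ is a fixed point of FedSAM with $K$ local steps of learning rate $\gamma_l\eta_l$.*

**Lemma 2.** *Let $K=1$, and let $(\theta,0)$ be a fixed point with all $g_i=\nabla F_i(\theta)\ne0$. Put $n_i=n(g_i)$ and $H_i=\nabla^2F_i(\theta+\rho n_i)$, and suppose $\|H_i\|\le L$. Let $\sigma_N$ be the harmonic mean of the $\|g_i\|$, and let $w_i=\sigma_N/(N\|g_i\|)$. If*
$$\lambda_{\max}\Big(\sum_i w_iH_i\Big)>\frac{\sigma_N}{a\rho}+L\Big(2\sum_{i,j}w_iw_j|\langle n_i,n_j\rangle|\Big)^{1/2}, \tag{3}$$
*then the fixed point is linearly unstable for all sufficiently small $\eta_g>0$.*

The proofs are in Appendices A and B. The weights $w_i$ sum to one, and the last term of (3) is small for many devices with nearly orthogonal gradients of similar size. Thus the anchor creates no new resting point, but it makes the sharp ones unstable. We next determine what the algorithm does at such points.

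## 3 Dynamics of the Anchor

We work under three assumptions.

**Assumption 1. (Manifold of minimizers)** $F$ is smooth, and $\nabla F=0$ on a closed smooth submanifold $\Gamma\subsetneq\mathbb R^d$ without boundary, where $d\ge5$. For $y\in\Gamma$, the Hessian $H(y)$ has kernel $T_y\Gamma$, and its other eigenvalues lie in a fixed interval $[\lambda_{\min},L]$ with $\lambda_{\min}>0$. On a tube of fixed width around $\Gamma$, the nearest-point projection $\pi$ is smooth. On this tube, the derivatives of $F$ of orders 2–4 and of $\pi$ of orders 1–3 are bounded.

**Assumption 2. (Isotropic heterogeneity)** In each round, $S$ devices are drawn independently from a population. Given a device, its batches are i.i.d. A batch gradient has the form $\nabla F(\theta)+\delta_i+\zeta_i^{t,k}$, where the device bias $\delta_i$ and the batch noise $\zeta_i^{t,k}$ do not depend on $\theta$. Moreover,
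$$\delta_i+\zeta_i^{t,k}=\rho\,\xi_i^{t,k},$$
where $\xi$ has a fixed rotation-invariant law with $\|\xi\|\le M$ and $\mathbb E\|\xi\|^{-3}\le M$. The joint law of the $\xi_i^{t,k}$ within a round is also fixed.

**Assumption 3. (Small steps)** The parameters $\gamma_l,K,S$ and $\kappa=\eta_g/\beta$ are fixed, while $\beta\to0$ and $\rho^2+\eta_l^2=o(\beta)$. The run starts from a fixed $\theta^0\in\Gamma$ and $h^0=0$.

The uniform bounds in Assumption 1 are automatic for compact $\Gamma$. Assumption 2 includes both sources of incompatibility identified in [1]. It scales them with $\rho$ because this is where the transition occurs. Assumption 3 is close to the schedule of [1, Corollary 1], in which $\eta_g$ and $\rho^2$ are $O(\beta)$.

Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $H(y)$. Let $P(y)$ be the orthogonal projection onto $T_y\Gamma$, and $\nabla_\Gamma$ the gradient on $\Gamma$. **The symbols $\lesssim$ and $\asymp$ hide positive constants that depend only on $\gamma_l,\kappa,K,L,M$.** In particular, these constants do not depend on $d$ or $S$.

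### 3.1 The Anchor as an Oscillator

**Mean Perturbation.** If the devices share a signal $m\in\mathbb R^d$, their mean unit perturbation is $u(m)=\mathbb E\,n(m+\xi)$.

**Lemma 3.** *We have $\sup_m\mathbb E\|m+\xi\|^{-3}\le M$, and $u$ is $C^1$ with bounded derivative. Moreover, $u(m)=c(\|m\|)\,m$, where $c$ is continuous and decreases strictly to zero from $c_0=\frac{d-1}{d}\mathbb E\|\xi\|^{-1}\asymp1$. Finally,*
$$c_0-c(\|m\|)\asymp\|u(m)\|^2. \tag{4}$$

Set $\sigma=\rho/c_0$. Up to the factor $d/(d-1)$, this is the harmonic mean of $\|\delta_i+\zeta_i^{t,k}\|$. Define
$$\lambda_c=\frac{\sigma}{a\rho}=\frac1{ac_0},\qquad 
\lambda_-=\frac{\lambda_c}{1+\kappa\lambda_c/(4a^2)}. \tag{5}$$
Let $\mathcal E(y)$ be the span of the eigenvectors with eigenvalue at least $\lambda_-$. The two levels are typically close. For instance, the choices $\gamma_l=0.1$ and $\kappa L\le1/6$, both found in [1], give $\lambda_->0.999\lambda_c$ whenever $\lambda_c\le L$.

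**Frozen Dynamics.** Write $\theta=y+\rho x$ with $y=\pi(\theta)$, and $h=\rho v$. The shared signal is then $m=av+Hx$ to leading order. If $y$ is frozen and each round lasts time $\beta$, the mean motion of $X=(x,v)$ is $\dot X=f_y(X)$, namely
$$\dot x=-\kappa(I-P)v-Px,\qquad \dot v=-v+H\big(x+u(m)\big). \tag{6}$$
The term $-Px$ is zero on the actual iterates and is added for convenience. In an eigenbasis, each mode with $\lambda_j>0$ obeys
$$\dot x_j=-\kappa v_j,\qquad \dot v_j=(a\lambda_jc-1)v_j+\lambda_j(1+\lambda_jc)x_j,\qquad c=c(\|m\|). \tag{7}$$
At rest, its friction coefficient is $1-\lambda_j/\lambda_c$, which changes sign at $\lambda_c$.

**Lemma 4.** *Let $\mu$ be a compactly supported invariant probability measure of (6), and denote $\mu$-averages by a bar.*

1. *Almost surely $x,v\in\mathcal E(y)$. Also, $\overline{\|x+u\|^2}\ge\gamma_l^2\,\overline{\|u\|^2}$.*
2. *If $\lambda_1\le\lambda_c$, then $\mu$ is the point mass at $0$. Otherwise $\overline{\|u\|^2}\lesssim\lambda_1-\lambda_c$.*
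3. *If $\lambda_1>\lambda_c$ and $\lambda_2<\lambda_-$, the $(x_1,v_1)$-plane contains exactly one nonconstant periodic orbit. Then $\mu$ is a mixture of the time average on this orbit and the point mass at $0$.*

Appendices C and D contain the proofs. The point mass at $0$ is always invariant, so it remains to show that the algorithm does not stay at rest when $\lambda_1>\lambda_c$. Its sampling noise will ensure this.

## 4 Flatness Guarantee of FedVSSAM

### 4.1 Main Theorem

Assign the slow time $s=t\Delta$ to round $t$, where $\Delta=\eta_g\rho^2$, and interpolate linearly between rounds. For a symmetric matrix $\Sigma$, let $\nabla^3F[\Sigma]$ be the vector with entries $\sum_{j,k}\partial_{ijk}F\,\Sigma_{jk}$.

**Theorem 1.** *Under Assumptions 1–3, the paths $\big(\theta^t,\ \Delta\sum_{t'<t}\mathcal A^{t'}\big)$ are tight for locally uniform convergence in slow time. Every limit in law has the form $\big(y(s),\int_0^sA\big)$, where $y$ is a Lipschitz path in $\Gamma$. Almost surely, for almost every $s$,*
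$$\dot y=-\tfrac12P(y)\nabla^3F(y)[\Sigma+\Xi], \tag{8}$$
*where $\Sigma(s)\succeq0$ has range in $\mathcal E(y(s))$ and $0\preceq\Xi(s)\preceq I/(d-1)$. At these times the following hold.*

*(a) If $\lambda_1\le\lambda_c$, then $A=0$, $\Sigma=0$ and $\dot y=-\frac1{2d}\nabla_\Gamma\operatorname{tr}H$.*

*(b) If $\lambda_1>\lambda_c$, then*
$$A\asymp\lambda_1-\lambda_c\qquad\text{and}\qquad \operatorname{tr}\Sigma\ge\gamma_l^2A. \tag{9}$$

*(c) If $\lambda_1>\lambda_c$ and $\lambda_2<\lambda_-$, then*
$$\dot y=-\tfrac12q_1(\lambda_1)\nabla_\Gamma\lambda_1-\tfrac12q_2(\lambda_1)\nabla_\Gamma\sum_{j\ge2}\lambda_j. \tag{10}$$
*Here $q_j$ is the average of $\mathbb E_\xi\big(x+n(m+\xi)\big)_j^2$ over the periodic orbit of Lemma 4. These coefficients satisfy $q_1\gtrsim\lambda_1-\lambda_c$ and $0\le q_2\le1/(d-1)$.*

*For the unanchored method, the conclusion of (a) holds whatever the value of $\lambda_1$.*

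The proof is in Appendix E. Equation (8) is a descent direction for the weighted curvature $\langle H(y),\Sigma+\Xi\rangle$ with the weights held fixed. The weight $\Xi$ is spread over all $d$ directions. The weight $\Sigma$ is concentrated on the sharp directions and is present exactly when $\lambda_1>\lambda_c$.

**Corollary 1.** *Let $\Psi\ge0$ be $C^1$ on $\Gamma$, and let $B(y)$ be the derivative of $H$ in the direction $\nabla_\Gamma\Psi(y)$. Suppose that on $\{\Psi\le\Psi(\theta^0)+1\}$:*

- *the nuclear norm of $B$ is at most $G$;*
- *whenever $\lambda_1(y)>\lambda_c$, every unit vector $e\in\mathcal E(y)$ satisfies $e^\top B(y)e\ge1$.*

*Then, for every limit path and every $0<\tau\le2(d-1)/G$, almost surely*
$$\frac1\tau\int_0^\tau\big(\lambda_1(y(s))-\lambda_c\big)_+\,ds\ \lesssim\ \frac{\Psi(\theta^0)+1}{\tau}. \tag{11}$$

The proof is in Appendix F. The second hypothesis says that some direction lowers all the large eigenvalues at once. The algorithm is not told this direction.

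For example, suppose that $\Gamma$ is affine and $\lambda_1(y^*)<\lambda_-$ at some point $y^*$. Take
$$\Psi(y)=\frac{\|y-y^*\|^2}{2(\lambda_--\lambda_1(y^*))}.$$
The second hypothesis then holds if each $e^\top H(y)e$ is convex on the sublevel set, however often the eigenvalues cross. At the largest allowed $\tau$, the right side of (11) is of order $(\Psi(\theta^0)+1)G/d$.

### 4.2 Discussion

The SAM edge of Long and Bartlett [14] is $\frac{\|g\|}{2\rho}\big(\sqrt{1+8\rho/(\eta\|g\|)}-1\big)$. The stability bound of Deng and Pang [15] is proportional to $(\rho\eta^2)^{-1/3}$. Both diverge as $\eta\to0$ with the other quantities fixed. In contrast, $\lambda_c$ is independent of $\eta_l$, $\eta_g$, $\gamma_g$, $K$ and $S$. Its source is negative friction in the anchor, which small steps do not remove. Solving (5) for $\gamma_l$ shows that a target level $\lambda^*$ corresponds to
$$\gamma_l=\frac{\rho\lambda^*}{\sigma+\rho\lambda^*}.$$
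This is consistent with the smaller $\gamma_l$ used for severe heterogeneity in [1].

The result also changes the interpretation of $h^t$. Every invariant measure in Lemma 4 satisfies $\overline{v^\top Hx}=0$, as one sees by differentiating $x^\top Hx$. Near $\Gamma$, the anchor is therefore orthogonal to the global gradient on time average, to leading order. The flattening is produced by what [1, Theorem 2] counts as tracking error. This does not conflict with that theorem, since the oscillation has size $O(\rho)$.

## 5 Example

On $\mathbb R^d$, consider
$$F(\theta)=\tfrac12(6+\sin\theta_3)\,\theta_1^2+\tfrac12(3-2\sin\theta_3)\,\theta_2^2 .$$
On $\Gamma=\{\theta_1=\theta_2=0\}$, we have $\lambda_1=6+\sin\theta_3$ and $\operatorname{tr}H=9-\sin\theta_3$. The two notions of sharpness thus favor opposite directions.

**Corollary 2.** *Under Assumptions 2 and 3, let $\lambda_c=6$, $\kappa<2a^2/15$ and $|\sin\theta_3^0|<1$. Almost surely, every limit path of FedVSSAM satisfies*
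$$0\le\lambda_1(y(s))-6\lesssim 1/d$$
*for all sufficiently large $s$. For the unanchored method, $\lambda_1(y(s))\to7=\max_\Gamma\lambda_1$.*

The proof is in Appendix F. FedVSSAM ends near the threshold whether it starts above or below it.

## 6 Conclusion

The anchor of FedVSSAM leaves the fixed points of FedSAM unchanged and acts by destabilizing the sharp ones. Under isotropic heterogeneity, it aligns the devices and lowers the leading global curvature exactly when $\lambda_1>\lambda_c$.

Theorem 1 is a limit theorem without a rate in $\beta$, and Assumption 2 gives all devices the same Hessian. For device-dependent curvature we have proved only Lemmas 1 and 2. With several eigenvalues above $\lambda_-$, we bound $\Sigma$ but do not show that it is unique. These extensions, and measurements of the threshold in trained networks, remain open.

## References

[1] B. Xiao, Y. Gao, B. Li, W. Ni, X. Wang, T. Q. S. Quek. FedVSSAM: Mitigating flatness incompatibility in sharpness-aware federated learning. arXiv:2605.09144, 2026.

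[2] P. Foret, A. Kleiner, H. Mobahi, B. Neyshabur. Sharpness-aware minimization for efficiently improving generalization. ICLR, 2021.

[3] D. Caldarola, B. Caputo, M. Ciccone. Improving generalization in federated learning by seeking flat minima. ECCV, 2022.

[4] Z. Qu et al. Generalized federated learning via sharpness aware minimization. ICML, 2022.

[5] T. Lee, S. W. Yoon. Rethinking the flat minima searching in federated learning. ICML, 2024.

[6] Z. Fan et al. Locally estimated global perturbations are better than local perturbations for federated sharpness-aware minimization. ICML, 2024.

[7] J. Liu, F. Shang, Y. Tian, H. Liu, Y. Liu. FedNSAM: Consistency of local and global flatness for federated learning. arXiv:2602.23827, 2026.

[8] Y. Sun, D. Tao. A consistency principle for federated learning. arXiv:2611.39510, 2026.

[9] B. Li, G. B. Giannakis. Enhancing sharpness-aware optimization through variance suppression. NeurIPS, 2023.

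[10] P. L. Bartlett, P. M. Long, O. Bousquet. The dynamics of sharpness-aware minimization: Bouncing across ravines and drifting towards wide minima. JMLR, 2023.

[11] K. Wen, T. Ma, Z. Li. How does sharpness-aware minimization minimize sharpness? arXiv:2211.05729, 2022.

[12] H. Luo et al. Explicit eigenvalue regularization improves sharpness-aware minimization. arXiv:2501.12666, 2025.

[13] A. Agarwala, Y. Dauphin. SAM operates far from home: Eigenvalue regularization as a dynamical phenomenon. ICML, 2023.

[14] P. M. Long, P. L. Bartlett. Sharpness-aware minimization and the edge of stability. JMLR, 2024.

[15] J. Deng, J. Pang. On the implicit flatness bias of sharpness-aware minimization: A linear stability analysis with quantitative hyperparameter bounds. arXiv:2608.03197, 2026.

[16] A. Khandelwal, M. Crawshaw, M. Liu. How edge of stability hinders SCAFFOLD in federated optimization. arXiv:2608.25873, 2026.

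[17] A. Damian, E. Nichani, J. D. Lee. Self-stabilization: The implicit bias of gradient descent at the edge of stability. ICLR, 2023.

[18] J. Cohen, A. Damian, A. Talwalkar, J. Z. Kolter, J. D. Lee. Understanding optimization in deep learning with central flows. ICLR, 2025.

[19] P. Dai Pra, M. Fischer, D. Regoli. A Curie–Weiss model with dissipation. J. Stat. Phys., 2013.

[20] T. G. Kurtz. Averaging for martingale problems and stochastic approximation. In *Applied Stochastic Analysis*, Springer, 1992.

[21] Z. Li, T. Wang, S. Arora. What happens after SGD reaches zero loss? A mathematical framework. ICLR, 2022.

[22] M. Benaïm. Stochastic persistence. arXiv:1806.08450, 2018.

[23] H. K. Khalil. *Nonlinear Systems*, 3rd ed. Prentice Hall, 2002.

[24] W. Kahan. Spectra of nearly Hermitian matrices. Proc. Amer. Math. Soc., 1975.

[25] D. W. Jordan, P. Smith. *Nonlinear Ordinary Differential Equations*, 4th ed., Chapter 11. Oxford University Press, 2007.

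## Appendix A. Proof of Lemma 1

At a fixed point, (2) forces $h^{t+1}=0$, and hence $h=0$. With $h=0$, the steps (1) are those of FedSAM with learning rate $\gamma_l\eta_l$. Each algorithm is then at rest exactly when $\bar g^t=0$. ∎

## Appendix B. Proof of Lemma 2

Put $\bar H=\sum_iw_iH_i$ and $R=\sum_iw_iH_in_in_i^\top$. Differentiating at the fixed point gives
$$\partial_h\bar g=\frac{a\rho}{N}\sum_i\frac{H_i(I-n_in_i^\top)}{\|g_i\|}=\frac{a\rho}{\sigma_N}(\bar H-R).$$
Moreover,
$$\|R\|_F^2=\sum_{i,j}w_iw_j\langle H_in_i,H_jn_j\rangle\langle n_i,n_j\rangle\le L^2\sum_{i,j}w_iw_j|\langle n_i,n_j\rangle| .$$

Following Kahan [24], write the Schur form of $\bar H-R$ as $D+U$, with $D$ diagonal and $U$ strictly upper triangular. Then
$$\tfrac12\|U+U^*\|_F=\tfrac12\|U-U^*\|_F\le\|\operatorname{skew}R\|_F .$$
Taking Hermitian parts yields
$$\lambda_{\max}(\bar H)\le\max_j\operatorname{Re}D_{jj}+\|\operatorname{skew}R\|_F+\|\operatorname{sym}R\|_F\le\max_j\operatorname{Re}D_{jj}+\sqrt2\|R\|_F .$$
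By (3), $\partial_h\bar g$ therefore has an eigenvalue $z$ with $\operatorname{Re}z>1$.

At $\eta_g=0$, the Jacobian of (2) is block triangular. It has the eigenvalue $1-\beta+\beta z$, whose modulus exceeds one. By continuity, an eigenvalue of modulus greater than one persists for small $\eta_g$. ∎

## Appendix C. Proof of Lemma 3

By rotation invariance, $\mathbb E\|m+\xi\|^{-3}$ equals its average over the sphere of radius $\|m\|$. Since $\|z\|^{-3}$ is superharmonic for $d\ge5$, this average is at most $\mathbb E\|\xi\|^{-3}\le M$.

It follows that the variables $\|m+\xi\|^{-1}$ are uniformly integrable. Hence the convex radial function $\varphi(m)=\mathbb E\|m+\xi\|$ is $C^2$ with bounded Hessian, and $u=\nabla\varphi$. Its Laplacian is $\psi(\|m\|)=(d-1)\mathbb E\|m+\xi\|^{-1}$. The divergence theorem gives
$$c(r)=r^{-d}\int_0^rt^{d-1}\psi(t)\,dt>0,\qquad c_0=\psi(0)/d\in\big[4/(5M),\,M^{1/3}\big].$$

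The distributional Laplacian of $\psi(\|m\|)$ is $-(d-1)(d-3)\mathbb E\|m+\xi\|^{-3}$. For $\|m\|\le r$, this expectation lies between $(r+M)^{-3}$ and $M$. Radial integration shows that $\psi$, and therefore $c$, is strictly decreasing, and that
$$\frac{k_d\,r^2}{(r+M)^3}\le c_0-c(r)\le k_dMr^2,\qquad k_d=\frac{(d-1)(d-3)}{2d(d+2)}\in\Big[\frac19,\frac12\Big].$$
Together with monotonicity, this gives $c_0-c(r)\asymp\min(1,r^2)$.

The function $\|u\|=rc(r)$ is nondecreasing by convexity. It is at most $\min(1,c_0r)$, and it is at least $c_0r/2$ when $r^2\le c_0/M$. Thus $c(r)\to0$ and $\|u\|\asymp\min(1,r)$, which proves (4). ∎

## Appendix D. Proof of Lemma 4

The support of $\mu$ is invariant, and the time derivative of any $C^1$ function has average zero. Modes in $\ker H$ decay exponentially, so they vanish on the support.

**Part 1.** Fix a mode with eigenvalue $\lambda>0$ and drop its index. Differentiating $x^2$, $v^2$ and $xv$ gives
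$$\overline{xv}=\overline{v\dot v}=0,\qquad \overline{x\dot v}=\kappa\overline{v^2}.$$
Put $z=\dot v-\lambda x$, so that $\lambda u=v+z$. Then
$$\lambda^2\overline{u^2}=\overline{v^2}+\overline{z^2},\qquad 
\lambda\overline{um}=a\overline{v^2}+\lambda\overline{xz},\qquad 
\overline{xz}=\kappa\overline{v^2}-\lambda\overline{x^2}. \tag{12}$$
If $\overline{xz}>0$, then $\lambda\overline{x^2}<\kappa\overline{v^2}$, and Young's inequality gives
$$\lambda\overline{xz}\le a\overline{z^2}+\frac{\lambda^2}{4a}\overline{x^2}\le a\overline{z^2}+\frac{\kappa\lambda}{4a}\overline{v^2}.$$
The resulting bound is trivial if $\overline{xz}\le0$. Since $u=cm$ with $0<c\le c_0$, we obtain
$$\overline{u^2}\le c_0\overline{um}\le\frac{\lambda}{\lambda_c}\Big(1+\frac{\kappa\lambda}{4a^2}\Big)\overline{u^2}.$$
For $\lambda<\lambda_-$, the factor on the right is less than one. Then $u=0$, and (12) gives $v=z=x=0$ almost surely.

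For the second claim, put $p=x+u$. From $\lambda p=v+\dot v$ we get $\overline{v^2}\le\lambda^2\overline{p^2}$. From $u=c(av+\lambda p-\lambda u)$ we get
$$u=\frac{\lambda c}{1+\lambda c}\Big(\frac{av}{\lambda}+p\Big).$$
Hence $\overline{u^2}\le(1+a)^2\overline{p^2}$. Sum over the modes and use $1+a=1/\gamma_l$.

**Part 2.** On the range of $H$, set $w=(1+a)x-\kappa v$. The map $(x,v)\mapsto(m,w)$ is invertible, since its determinant on a mode is $-\kappa\lambda-a(1+a)$. In these variables, (6) reads
$$\dot m=Hw-(m-aHu),\qquad \dot w=-\kappa(m+Hu). \tag{13}$$
Let $V=\frac12m^\top H^{-1}m+\varphi(m)+\|w\|^2/(2\kappa)$. The terms in $w$ cancel in its derivative, leaving
$$\dot V=\sum_{\lambda_j>0}(\lambda_j^{-1}+c)(a\lambda_jc-1)\,m_j^2. \tag{14}$$
Put $\Theta=\sum_{\lambda_j>0}(\lambda_j^{-1}+c)m_j^2$. By Part 1, $\Theta\asymp\|m\|^2$ on the support. Averaging $\dot V\le\Theta\,(a\lambda_1c-1)$ gives
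$$a\lambda_1\,\overline{\Theta\,(c_0-c)}\le(\lambda_1/\lambda_c-1)\,\overline\Theta .$$

If $\lambda_1\le\lambda_c$, this forces $m=0$ on the support. Then $\dot m=0$ there, and (13) gives $w=0$. For $a=0$, the same conclusion follows directly from (14).

If $\lambda_1>\lambda_c$, note that $\|m\|^2$ and $c_0-c$ both increase with $\|m\|$. Chebyshev's association inequality gives
$$\overline{\|m\|^2}\cdot\overline{c_0-c}\le\overline{\|m\|^2(c_0-c)}\lesssim(\lambda_1-\lambda_c)\overline{\|m\|^2}.$$
The claim follows from (4), and is trivial when $\overline{\|m\|^2}=0$.

**Part 3.** We use Liénard's theorem [25] in the following form. Let $\Phi$ and $g$ be odd $C^1$ functions, with $g>0$ on $(0,\infty)$. Suppose that $\Phi$ is negative on $(0,r_1)$, vanishes at $r_1$, and increases to infinity after $r_1$. Then the system $\dot m=z-\Phi(m)$, $\dot z=-g(m)$ has exactly one nonconstant periodic orbit.

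By Part 1, $\mu$ is carried by the plane of the first mode. There, (13) has this form with
$$z=\lambda_1w,\qquad \Phi(m)=m\big(1-a\lambda_1c(|m|)\big),\qquad g(m)=\kappa\lambda_1m\big(1+\lambda_1c(|m|)\big).$$
Lemma 3 and $a\lambda_1c_0>1$ verify the hypotheses.

By Poincaré recurrence, $\mu$-almost every point is recurrent. By Poincaré–Bendixson theory, recurrent points of a planar $C^1$ flow are equilibria or periodic. The only equilibrium is $0$. ∎

## Appendix E. Proof of Theorem 1

Write $y_t=\pi(\theta^t)$, $x_t=(\theta^t-y_t)/\rho$, $v_t=h^t/\rho$ and $X_t=(x_t,v_t)$. In round $t$, the quantities $H,P,m,u$ are evaluated at $(y_t,X_t)$. The symbols $O$ and $o$ refer to $\beta\to0$. They are deterministic and uniform in $t$, but may depend on $F$ and $d$. By a diagonal argument, it suffices to treat a finite slow horizon $\tau$.

### E.1 One Round and Boundedness

Suppose for now that $\|X_t\|\le R$. Induction over the $K$ local steps gives $\theta_i^{t,k}=\theta^t+O(\rho\eta_l)$. Therefore
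$$(ah^t+g_i^{t,k})/\rho=m+\xi_i^{t,k}+O(\rho+\eta_l).$$
Let $\tilde n_{ik}$ be the actual unit perturbation, and put $n_{ik}=n(m+\xi_i^{t,k})$. Lemma 3 and the inequality $\|n(z+e)-n(z)\|\le2\|e\|/\|z\|$ give
$$\mathbb E_t\|\tilde n_{ik}-n_{ik}\|^2=O(\rho^2+\eta_l^2)=o(\beta). \tag{15}$$
Taylor expansion, with $D\pi(y)=P(y)$ on $\Gamma$, gives
$$\tilde g_i^{t,k}/\rho=H(x_t+\tilde n_{ik})+\xi_i^{t,k}+O(\rho+\eta_l),$$
$$y_{t+1}-y_t=O(\beta\rho),\qquad x_{t+1}-x_t=-\kappa\beta(I-P)v_{t+1}+O(\beta\rho).$$
Since $Px_t=0$, it follows that
$$X_{t+1}=X_t+\beta\big[f_{y_t}(X_t)+(0,W_t)+r_t\big],\qquad 
W_t=\frac1{SK}\sum_{i,k}\big[H(n_{ik}-u)+\xi_i^{t,k}\big]. \tag{16}$$
Here $W_t$ and $r_t$ are bounded, $\mathbb E_tW_t=0$, and $\mathbb E_t\|r_t\|^2=o(\beta)$.

Let $\mathcal L(y)$ be the linear map obtained from (6) by deleting $u$. By the expansions above, the bracket in (16) differs from $\mathcal L(y_t)X_t$ by at most $L+M+o(1)$. The blocks of $\mathcal L$ are $-I_2$ and
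$$\begin{pmatrix}0&-\kappa\\ \lambda&-1\end{pmatrix},\qquad \lambda\in[\lambda_{\min},L].$$
Thus $\mathcal L$ ranges in a compact set of Hurwitz matrices. The solution $Y(y)$ of $\mathcal L^\top Y+Y\mathcal L=-I$ is therefore bounded and uniformly positive definite, and it changes by $O(\beta\rho)$ per round.

Consequently, $X_t^\top Y(y_t)X_t$ increases in one round by at most
$$\beta\big(-\|X_t\|^2+C\|X_t\|+o(1)\big),$$
with $C$ independent of $R$. For small $\beta$, it decreases whenever $\|X_t\|\ge C+1$. This bounds it by a constant independent of $R$. Choosing $R$ large enough, induction from $X_0=0$ gives $\|X_t\|\le R$ for all $t$.

### E.2 Motion Along the Minimizers

Set $\hat\theta^t=\theta^t-\kappa(1-\beta)h^t$. By (2), $\hat\theta^{t+1}=\hat\theta^t-\eta_g\bar g^t$. Since $\bar g^t=O(\rho)$,
$$\pi(\hat\theta^{t+1})-\pi(\hat\theta^t)=-\eta_gD\pi(\hat\theta^t)\bar g^t+O(\eta_g\Delta). \tag{17}$$
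For bounded $z$ and $p$, the identity $PH=0$ gives
$$D\pi(y+\rho z)\nabla F(y+\rho p)=\rho^2\Big(\tfrac12P\nabla^3F(y)[pp^\top]+D^2\pi(y)[z,Hp]\Big)+O(\rho^3).$$
Apply this with $z=x_t-\kappa v_t+O(\beta)$ and $p=x_t+\tilde n_{ik}+O(\eta_l)$. The additive terms $\rho\xi_i^{t,k}$ in $\bar g^t$ have conditional mean zero. By (15), the conditional mean of (17) is $-\Delta\big(\mathcal D(y_t,X_t)+o(1)\big)$, where
$$\mathcal D(y,X)=\tfrac12P\nabla^3F(y)\big[(x+u)(x+u)^\top+\operatorname{Cov}(m)\big]+D^2\pi(y)\big[x-\kappa v,\,H(x+u)\big]. \tag{18}$$
Here $\operatorname{Cov}(m)$ is the covariance of $n(m+\xi)$. The function $\mathcal D$ is continuous and bounded for $\|X\|\le R$.

Over $\tau/\Delta$ rounds, the martingale part of (17) has variance $O(\eta_g^2\rho^2/\Delta)=O(\eta_g)$. Also, $\theta^t=\pi(\hat\theta^t)+O(\rho)$. Doob's inequality now gives
$$\max_{t\le\tau/\Delta}\Big\|\theta^t-\theta^0+\Delta\sum_{t'<t}\mathcal D(y_{t'},X_{t'})\Big\|\to0\quad\text{in probability}. \tag{19}$$
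This proves tightness of the paths, and of the occupation measures
$$\nu_\beta=\Delta\sum_{t<\tau/\Delta}\delta_{(t\Delta,\,y_t,\,X_t)} .$$

Pass to a subsequence along which they converge jointly, almost surely in a Skorokhod representation. The limit measure has the form $\nu=ds\,\delta_{y(s)}\,\mu_s(dX)$, where the $\mu_s$ are probability measures on the ball of radius $R$. By (15), $\mathcal A^t=\|u\|^2+o(1)$. Together with (19), this gives
$$\dot y(s)=-\int\mathcal D(y(s),X)\,d\mu_s,\qquad A(s)=\int\|u\|^2\,d\mu_s \tag{20}$$
for almost every $s$.

### E.3 Invariance

We use the following principle twice. Let the functions $\ell_\beta$ be uniformly bounded. Let $\ell$ be bounded and measurable, with $\liminf\ell_\beta(y_\beta,X_\beta)\ge\ell(y,X)$ whenever $(y_\beta,X_\beta)\to(y,X)$. Suppose that an adapted sequence $U_t$ satisfies
$$|U_t|=O(\log(1/\beta)),\qquad |U_{t+1}-U_t|=O(\sqrt\beta),$$
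$$\mathbb E_t[U_{t+1}-U_t]\ge\beta\big(\ell_\beta(y_t,X_t)-o(1)\big).$$
Then, almost surely,
$$\int\ell(y(s),X)\,d\mu_s\le0\quad\text{for almost every }s. \tag{21}$$

To prove this, take a $C^1$ function $\chi\ge0$ on $[0,\tau]$ and consider $\kappa\rho^2\sum_t\chi(t\Delta)(U_{t+1}-U_t)$. Summation by parts bounds it by $O(\rho^2\log(1/\beta))=o(1)$. Its martingale part has variance $O(\rho^4\beta/\Delta)=O(\rho^2)$. Since $\Delta=\kappa\beta\rho^2$, its predictable part is at least $\int\chi\ell_\beta\,d\nu_\beta-o(1)$.

The positive part of this last integral therefore tends to zero in probability. Fatou's lemma for weakly convergent measures gives $\int\chi\ell\,d\nu\le0$. A countable dense family of functions $\chi$ yields (21).

First take $U_t=\pm\phi(X_t)$, where $\phi$ is a polynomial with rational coefficients. By (16) and (21),
$$\int\nabla\phi\cdot f_{y(s)}\,d\mu_s=0$$
for almost every $s$. By density, this extends to every $C^1$ function $\phi$. Applying it to $\phi$ composed with the flow of (6) shows that $\mu_s$ is invariant. Lemma 4 therefore applies to $\mu_s$.

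### E.4 Departure from Rest

For $\lambda\in[\lambda_c,L]$, put $e=\lambda/\lambda_c-1$ and $k=\lambda(1+\lambda c_0)$. Define the quadratic form
$$Q_\lambda(x,v)=v^2+2\alpha e\,xv+(k/\kappa)x^2 .$$
Along (7) with $c$ replaced by $c_0$, a direct computation gives
$$\dot Q_\lambda=2e\big[(1-\alpha\kappa)v^2+\alpha e\,xv+\alpha kx^2\big].$$
Fix $\alpha\asymp1$ so small that both $Q_\lambda$ and the bracket are $\asymp x^2+v^2$, uniformly in $\lambda$. Restoring $c$ changes $\dot v$ by an amount $\lesssim(c_0-c)(|x|+|v|)$. Hence there are $b_1,b_2\asymp1$ such that, along (7),
$$\dot Q_\lambda\ge\big[b_1(\lambda-\lambda_c)-b_2(c_0-c)\big]Q_\lambda. \tag{22}$$

Fix rational numbers $\varepsilon,J>0$. Identify $Q_\lambda$ with its matrix, and define $Z=T(y)X$ by
$$Z_j=(\lambda_j-\lambda_c-\varepsilon)\,Q_{\lambda_j}^{1/2}(x_j,v_j)^\top\quad\text{if }\lambda_j>\lambda_c+\varepsilon,$$
and $Z_j=0$ otherwise. The four blocks of $T$ are Lipschitz scalar functions applied to $H$. Thus $T$ is Lipschitz in $H$ in the Frobenius norm, even at repeated eigenvalues.

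By (7), $\|Tf_y\|\lesssim\|Z\|$. Where $Z\ne0$, the growth rate
$$\Lambda=\frac{2\langle Z,Tf_y\rangle}{\|Z\|^2}$$
is therefore bounded and continuous. It is the derivative of $\log\|Z\|^2$ along (6), and (22) gives
$$\Lambda\ge b_1\varepsilon-b_2(c_0-c). \tag{23}$$
The noise strength
$$\varsigma(y,X)=\mathbb E\|T(0,W)\|^2=\sum_j(\lambda_j-\lambda_c-\varepsilon)_+^2\,\mathbb EW_j^2$$
is also continuous. Here $W$ is the noise in (16) at the state $(y,X)$, and $W_j$ are its coordinates in the eigenbasis.

Now take
$$U_t=\log(J\beta+\|Z_t\|^2),\qquad \omega=\frac{\|Z_t\|^2}{J\beta+\|Z_t\|^2}.$$
By (16), $Z_{t+1}-Z_t=\beta z_t$, where $z_t=Tf_{y_t}+T(0,W_t)+r_t'$ is bounded and $\mathbb E_t\|r_t'\|^2=o(\beta)$. The term $r_t'$ includes an $O(\rho)$ contribution from the change of $T$.

For $j=1,2,3$, the $j$th derivative of $Z\mapsto\log(J\beta+\|Z\|^2)$ is $O(\beta^{-j/2})$. In particular, $U_t$ satisfies the size conditions of Section E.3. We expand $\mathbb E_t[U_{t+1}-U_t]$ term by term.

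- The first-order term is $\beta(\omega\Lambda+o(1))$, because $r_t'$ contributes $\beta\cdot O(\beta^{-1/2})\cdot o(\beta^{1/2})$. We read $\omega\Lambda$ as $0$ when $Z_t=0$.
- By Cauchy–Schwarz, the second-order term is at least $(\beta/J)(1-\omega)(1-2\omega)\mathbb E_t\|z_t\|^2$. Here $\mathbb E_t\|z_t\|^2=\varsigma+\|Tf_{y_t}\|^2+o(1)$, and $(1-\omega)\|Tf_{y_t}\|^2=O(\beta)$.
- The remainder is $O(\beta^{3/2})$.

The drift condition of Section E.3 thus holds with
$$\ell_\beta=\omega\Lambda+\frac{\varsigma}{J}(1-\omega)(1-2\omega).$$
Near a point with $Z\ne0$, we have $\omega\to1$ and $\ell_\beta\to\Lambda$. At every point, (23) gives
$$\ell_\beta\ge\omega b_1\varepsilon+\frac{\varsigma}{J}(1-3\omega)-b_2(c_0-c).$$
The right side is affine in $\omega\in[0,1]$. Hence (21) holds, simultaneously for all rational $\varepsilon$ and $J$, with
$$\ell=\begin{cases}\Lambda,&Z\ne0,\\[2pt] \min\{\varsigma/J,\ b_1\varepsilon-2\varsigma/J\}-b_2(c_0-c),&Z=0.\end{cases}$$

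Fix a time $s$ at which these inequalities hold and $\lambda_1>\lambda_c$. Choose a rational $\varepsilon$ strictly between $(\lambda_1-\lambda_c)/2$ and $\lambda_1-\lambda_c$. On $\{Z=0\}$, each mode contributing to $\varsigma$ has $m_j=u_j=0$. For such a mode, $W_j$ is an average of $SK$ centered terms distributed as
$$\xi_j\Big(1+\frac{\lambda_j}{\|m+\xi\|}\Big).$$
By isotropy, each term has second moment between $M^{-2/3}/d$ and $2M^2/d+2L^2/(d-1)$. Terms from different devices are independent. Terms from the same device are conditionally i.i.d., and hence nonnegatively correlated. Therefore $\mathbb EW_j^2\asymp1/(Sd)$.

It follows that, at this fixed $y(s)$, the function $\varsigma$ is positive on $\{Z=0\}$ and varies there by a factor $\lesssim1$. We can thus choose a rational $J$ with $\varepsilon\lesssim\varsigma/J\le b_1\varepsilon/3$ on that set. For this choice, there is $b_3\asymp1$ such that
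$$\ell\ge b_3(\lambda_1-\lambda_c)-b_2(c_0-c)\quad\text{for all }X. \tag{24}$$
Integrating (24), and using (21) and (4), proves
$$A(s)\gtrsim\lambda_1-\lambda_c. \tag{25}$$

### E.5 Completion of the Proof

On the support of $\mu_s$, both arguments of $D^2\pi$ in (18) are normal to $\Gamma$. Since $\pi(y+z)=y$ for small normal $z$, that term vanishes.

By isotropy, $\operatorname{Cov}(0)=I/d$. For $m\ne0$, the vector $m$ is an eigenvector of $\operatorname{Cov}(m)$, and on $m^\perp$ this matrix acts as a scalar of size at most $1/(d-1)$. Hence the positive part $\operatorname{Cov}^+$ of $\operatorname{Cov}-I/(d-1)$ is a nonnegative multiple of $mm^\top$. Define
$$\Sigma=\int\big[(x+u)(x+u)^\top+\operatorname{Cov}^+\big]d\mu_s,\qquad 
\Xi=\int\big[\operatorname{Cov}-\operatorname{Cov}^+\big]d\mu_s .$$
Then (20) becomes (8), and $0\preceq\Xi\preceq I/(d-1)$. Lemma 4(1) gives the range of $\Sigma$ and the bound $\operatorname{tr}\Sigma\ge\gamma_l^2A$. Lemma 4(2) gives (a) and the upper bound on $A$ in (b). The lower bound is (25).

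For (c), Lemma 4(3) writes $\mu_s$ as a mixture of the periodic measure and an atom at $0$. On the periodic orbit, $Z\ne0$, so $\ell=\Lambda$ is a time derivative and has mean zero. At the origin, $\ell>0$ by (24). Inequality (21) therefore excludes the atom.

On the orbit, $x$, $m$ and $u$ are parallel to the top unit eigenvector $e_1$. Thus
$$\Sigma+\Xi=q_1e_1e_1^\top+q_2(I-e_1e_1^\top),\qquad q_1\ge\gamma_l^2A,\qquad q_2\le\frac1{d-1}.$$
Equation (10) follows from $P\nabla^3F[e_1e_1^\top]=\nabla_\Gamma\lambda_1$ and $P\nabla^3F[I]=\nabla_\Gamma\operatorname{tr}H$.

Finally, Sections E.1–E.3 do not use $a>0$. For $a=0$, the proof of Lemma 4(2) shows that $\mu_s$ is the point mass at $0$. This proves the statement about the unanchored method. ∎

## Appendix F. Proofs of Corollaries 1 and 2

**Corollary 1.** While the path is in the given sublevel set, (8) implies
$$\frac{d}{ds}\Psi(y)=-\tfrac12\langle B,\Sigma+\Xi\rangle\le-\tfrac12\operatorname{tr}\Sigma+\frac{G}{2(d-1)} .$$
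The path therefore cannot leave that set before time $2(d-1)/G$. Integrating and using $\Psi\ge0$ gives
$$\int_0^\tau\operatorname{tr}\Sigma\,ds\le2\big(\Psi(\theta^0)+1\big).$$
Now apply (9). ∎

**Corollary 2.** The condition on $\kappa$ gives $\lambda_->5\ge\lambda_2$. Put $z=\sin y_3=\lambda_1-6$. By Theorem 1, for almost every $s$,
$$\dot z=\frac{1-z^2}{2d}\quad\text{if }z\le0,\qquad 
\dot z=-\tfrac12(q_1-2q_2)(1-z^2)\quad\text{if }z>0 .$$
Since $z(0)>-1$, the first equation makes $z$ nonnegative in finite time, and it stays nonnegative.

For $z>0$, we have $q_1\gtrsim z$ and $q_2\le1/(d-1)$. There is thus $C\asymp1$ such that $-\dot z\gtrsim z(1-z^2)$ whenever $z\ge C/d$. Since $z(0)<1$, the path enters $[0,C/d]$ in finite time and remains there.

For the unanchored method, $\dot z=(1-z^2)/(2d)$ throughout, so $z\to1$. ∎
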